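# Robust hypothesis testing of quantum states with efficient single-copy measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that any circuit that distinguishes two quantum states from $n$ copies with error $\delta$ can be converted into a test that measures each copy separately and adds up bounded scores. The new test needs $(2+o(1))n$ copies as $\delta\to0$, and the factor two is optimal. With $O(n+\log(1/\delta))$ copies, it is also robust to perturbations in quantum Hellinger (Bures) distance. The conversion is uniform, has overhead $\mathrm{poly}(n/\delta)$, and uses only the circuit and copies of the two states. It follows from our main theorem: fidelity remains multiplicative when only efficient measurements are allowed.

## 1 Introduction

### 1.1 Simple hypothesis testing

Let $\rho$ and $\sigma$ be quantum states. We receive copies of an unknown state $\omega\in\{\rho,\sigma\}$ and must decide which one it is. The error of a test is the larger of its two error probabilities. The fidelity, squared Hellinger distance and angle are
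$$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad H^2=1-F,\qquad A=\arccos F .$$
For distributions, $F(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. The angle is a metric, and measurements do not increase it. We write $M\rho$ for the outcome distribution of a measurement $M$ on $\rho$.

For $H^2\le1/2$ and small $\delta$, the optimal number of copies is
$$\Theta\left(\frac{\log(1/\delta)}{H^2(\rho,\sigma)}\right).\tag{1}$$
For distributions, Suresh [1] showed that a sum of bounded scores attains (1) and tolerates perturbations in Hellinger distance.

This extends to quantum states if computation is free. Fidelity is multiplicative, which gives the lower bound in (1). Fuchs and Caves [2] found a single-copy measurement with $F(M\rho,M\sigma)=F(\rho,\sigma)$, and a robust classical test can be applied to its outcomes.

### 1.2 Efficient and robust hypothesis testing

For states on many qubits, the Fuchs–Caves measurement may be infeasible. Even deciding whether two efficiently preparable states are close or far is QSZK-complete [3]. The relevant benchmark is then the best *efficient* test. Such a test may act on all copies jointly, and the argument above says nothing about its structure.

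Following [1, Corollary 2], we call a test robust to radius $r$ if it decides between
$$\mathcal H_0: A(\omega,\rho)\le r\qquad\text{and}\qquad\mathcal H_1:A(\omega,\sigma)\le r .$$

> *Can every efficient test be replaced by an efficient robust test that measures one copy at a time and has the same sample complexity up to constants?*

The hybrid argument turns an $n$-copy test into a single-copy test with advantage $\Omega(1/n)$. It therefore only guarantees $O(n^2)$ copies at constant error. This is the same quadratic loss that [1] identifies for the Scheffé test.

We remove this loss, provided that the new test has *reference copies* of $\rho$ and $\sigma$. These are available whenever the hypotheses are given by preparation circuits, and we count them as computation. They cannot be dispensed with, as a variant of the purity testing separation [4] shows.

**Lemma 1.** *For large $q$, there are $q$-qubit states that a test with four copies and $O(q)$ gates distinguishes with error at most $1/3$, and for which the following holds. Every test with at most $2^{q/4}$ gates, no auxiliary states, and only classical memory between copies has error at least $1/2-o(1)$.*

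The proof is in Section 4.4.

### 1.3 Related works

**Robust tests.** Tests between Hellinger balls go back to Le Cam and Birgé; see [5]. Modak, Balakrishnan and Suresh [6] analyze a test for balls of any radius below half the angle, and suggest studying quantum analogues. The classical last step of our test is Birgé's.

**Efficient classical tests.** Halevi and Rabin [7] and Geier [8] proved tight indistinguishability bounds for product distributions. Marcussen, Putterman and Vadhan [9] characterized efficient sample complexity by a pseudo-Hellinger distance. Steinberger and Zhang [10] treat the whole region of achievable error pairs. These are the results closest to ours. Classical reductions can fix good values of the other samples and reuse them, and can evaluate many functions of one sample. Neither step is available for quantum states.

**Efficient quantum tests.** Bostanci, Qian, Spooner and Yuen [11] proved a quantum parallel repetition theorem and an XOR lemma. The XOR lemma concerns the parity of independent hidden bits, whereas all our copies share one hidden bit. Quantum divergences under efficient measurements are studied in [12, 13]. To our knowledge, multiplicativity of the computational fidelity was not known.

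Unlike in the classical case, some loss is unavoidable. The following is known from the study of the quantum Chernoff bound [14, 15], and Section 5.2 recalls why.

**Lemma 2.** *For every $\eta>0$, there are qubit states for which, as $\delta\to0$, every test that repeats one single-copy measurement needs at least $2-\eta$ times as many copies as the best joint test.*

## 2 Contributions

### 2.1 Test statistic

Circuits consist of one- and two-qubit gates, with ancillas in $|0\rangle$ and measurements at the end. A *call* to a circuit runs its unitary or the inverse, possibly controlled. A procedure has *cost* $m$ if it uses at most $m$ calls and $m$ reference copies, and at most $m\cdot\mathrm{poly}(q)$ other gates, where $q$ is the width of the called circuit. A measurement of cost $m$ must also have at most $m$ outcomes.

For an operator $E$ on registers $L\otimes R$ and a state $\tau$ on $R$, write
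$$\langle E\rangle_\tau=\operatorname{tr}_R[E(I\otimes\tau)].$$

Our starting point is Alberti's formula [16]:
$$F(\rho,\sigma)^2=\inf_{Y>0}V_{\rho,\sigma}(Y),\qquad V_{\rho,\sigma}(Y)=\operatorname{tr}(\rho Y^{-1})\operatorname{tr}(\sigma Y).$$
The proofs need only its classical Cauchy–Schwarz half. For every positive function $z$,
$$F(P,Q)^2\le \mathbb E_P[1/z]\;\mathbb E_Q[z].\tag{2}$$

We allow different states in different registers. Let $\bar\rho=\rho_1\otimes\dots\otimes\rho_n$ and $\bar\sigma=\sigma_1\otimes\dots\otimes\sigma_n$. Let $D$ be a circuit that performs a measurement $\{D_y\}$ with $k$ outcomes on all $n$ registers.

**A joint observable.** Fix $\epsilon\in(0,1)$, and put $t=\epsilon/8$ and $\kappa=t^2$. Let $\hat P,\hat Q$ be distributions within $t^2$ of $D\bar\rho,D\bar\sigma$ in $\ell_1$ distance. Let $w(y)$ be $\sqrt{\hat P(y)/\hat Q(y)}$ clipped to $[t,1/t]$, with $0/0=1$. Define
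$$Y=t\sum_y w(y)D_y .$$
Then $\kappa I\le Y\le I$. Moreover, $Y$ is the acceptance operator of the circuit that runs $D$ and accepts with probability $t\,w(y)$. Section 5.1 shows that
$$V_{\bar\rho,\bar\sigma}(Y)\le\big(F(D\bar\rho,D\bar\sigma)+\epsilon/2\big)^2.\tag{3}$$

**Single-copy observables.** For $0\le i\le n$, define the following operators on the first $i$ registers:
$$Y_i=\langle Y\rangle_{\sigma_{i+1}\otimes\dots\otimes\sigma_n},\qquad \alpha_i=\rho_1\otimes\dots\otimes\rho_i,\qquad \beta_i=\frac{Y_i^{-1}\alpha_iY_i^{-1}}{\operatorname{tr}(\alpha_iY_i^{-2})}.$$
For $i=0$ they are scalars, with $\alpha_0=\beta_0=1$. Our statistic for register $i$ is the observable
$$G_i=\langle Y_i\rangle_{\beta_{i-1}}.\tag{4}$$
Thus the later registers hold $\sigma$'s, and the earlier registers hold $\rho$'s that have been jointly filtered through $Y_{i-1}^{-1}$. The measurement $M_i$ approximately measures the eigenvalue of $G_i$.

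Each $\beta_i$ is defined directly from $Y$, without reference to the other $\beta_j$. This keeps the cost polynomial. If each auxiliary state were prepared from many copies of the previous one, the cost would be exponential in $n$.

**The test.** When all registers carry the same pair $\rho,\sigma$, a training phase uses reference copies to select the best $M_i$ and a bounded score $f$, specified in Section 4.1. The test applies $M_i$ to each unknown copy and obtains outcomes $X_1,\dots,X_N$. It outputs $\mathcal H_0$ if $\sum_jf(X_j)>0$, and $\mathcal H_1$ otherwise. We call it FidelityTest.

### 2.2 Theoretical guarantees

Our main result is that the separate measurements reduce fidelity as much as $D$ does.

**Theorem 1.** *For all states $\rho_i,\sigma_i$, every $k$-outcome circuit $D$ and every $\epsilon\in(0,1)$, there are single-register measurements $M_1,\dots,M_n$ of cost $\mathrm{poly}(nk/\epsilon)$ such that*
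$$\prod_{i=1}^nF(M_i\rho_i,M_i\sigma_i)\le F(D\bar\rho,D\bar\sigma)+\epsilon .$$
*Their circuits are computable in polynomial time from $D$, $\hat P$ and $\hat Q$.*

The numbers of calls and reference copies do not depend on the dimension. No advice, purifications or descriptions of the states are needed.

**Theorem 2.** *Suppose that $D$ distinguishes $\rho^{\otimes n}$ from $\sigma^{\otimes n}$ with error at most $\delta<1/2$. Let $\epsilon>0$ and $\theta\in(0,\pi/2)$ satisfy*
$$\cos^n\theta=2\sqrt{\delta(1-\delta)}+\epsilon .$$
*The training phase of FidelityTest has cost $\mathrm{poly}(n/\epsilon)\log(2/\nu)$ and succeeds with probability at least $1-\nu$. The test then has cost $\mathrm{poly}(n/\epsilon)$ per copy. After successful training, for every chosen radius $0\le r<\theta/2$, its error with $N$ copies is at most*
$$\cos^N(\theta-2r)$$
*for all $\omega$ in $\mathcal H_0$ or $\mathcal H_1$.*

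**Corollary 1.** *Let $0<\delta\le1/3$ and $\epsilon=\sqrt\delta/20$, so that the cost is $\mathrm{poly}(n/\delta)$. Then $\theta^2=\Omega(\min\{1,\log(1/\delta)/n\})$. After successful training, FidelityTest has error at most $\delta$ in both of the following cases.*

1. *With $r=0$ and $\delta<1/9$, using $N=\left\lceil 2n\,\dfrac{\log(1/\delta)}{\log(1/(9\delta))}\right\rceil$ copies.*
2. *With $r=c\,\theta$ for any $c<1/2$, using $N=O\!\left(\dfrac{n+\log(1/\delta)}{(1-2c)^2}\right)$ copies.*

By Lemma 2, the factor two in the first part is optimal. The radius $\theta/2$ is optimal as well. For pure states, the best $n$-copy test has $2\sqrt{\delta(1-\delta)}=F(\rho,\sigma)^n$. Hence $\theta\to A(\rho,\sigma)$ as $\epsilon\to0$, and balls of radius $A(\rho,\sigma)/2$ intersect.

### 2.3 Implications for sample complexity

Define the *computational fidelity* $F_s(\rho,\sigma)$ as the infimum of $F(M\rho,M\sigma)$ over measurements of size $s$. Here size $s$ means at most $s$ gates, $s$ reference copies and $s$ outcomes. We take $s$ to be at least the number of qubits of the states.

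**Corollary 2.** *For some $s'=\mathrm{poly}(sn/\epsilon)$,*
$$F_{s'}(\rho,\sigma)^n\le F_s(\rho^{\otimes n},\sigma^{\otimes n})+\epsilon\qquad\text{and}\qquad F_{s'}(\rho^{\otimes n},\sigma^{\otimes n})\le F_s(\rho,\sigma)^n+\epsilon .$$

With $\epsilon=\sqrt\delta$, the first inequality shows that a test of size $s$ and error $\delta<1/9$ needs
$$n\ge\frac{\log(1/(9\delta))}{2\log(1/F_{s'}(\rho,\sigma))}$$
copies. With $\epsilon=\delta/2$, the second shows that $\lceil\log(2/\delta)/\log(1/F_s(\rho,\sigma))\rceil$ copies suffice at size $\mathrm{poly}(sn/\delta)$. So formula (1) holds for efficient tests with $1-F_s$ in place of $H^2$, up to these changes in size.

If circuits may use *quantum advice*, meaning an arbitrary fixed auxiliary state, then computational fidelity is the true fidelity with a state that looks like $\sigma$. This is a quantum counterpart of the pseudo-Hellinger distance of [9].

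**Theorem 3.** *For all $\rho,\sigma,s$ and $\epsilon\in(0,1)$, there is a state $\tilde\sigma$ with the following properties.*

1. *No circuit of size $s$ with advice distinguishes $\tilde\sigma$ from $\sigma$ with advantage more than $\epsilon$.*
2. *Some measurement $M$ of size $\mathrm{poly}(s/\epsilon)$ with advice satisfies $F(M\rho,M\sigma)\le F(\rho,\tilde\sigma)+\epsilon$.*

Conversely, if $M\sigma$ and $M\tilde\sigma$ are within $\epsilon$ in total variation, then $F(M\rho,M\sigma)\ge F(\rho,\tilde\sigma)-\sqrt{2\epsilon}$.

### 2.4 Implications for cryptography

An EFI pair consists of efficiently preparable states that are statistically far and computationally indistinguishable. By the polarization theorem of [11], EFI pairs exist if some efficiently preparable pair has trace distance at least $a$ and computational advantage at most $b$, for constants with $a^2>b$.

For nearby states, the condition $a^2>b$ asks for a quadratic gap. In Hellinger distance, a constant-factor gap is enough. Adversaries may use advice in the next statement.

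**Corollary 3.** *Let $\rho_\lambda,\sigma_\lambda$ be efficiently preparable, and let $g(\lambda)\in[1/2,\,1-1/\mathrm{poly}(\lambda)]$ be efficiently computable. Suppose that $F_s(\rho_\lambda,\sigma_\lambda)\ge g(\lambda)$ for every polynomial $s$ and all large $\lambda$. If $F(\rho_\lambda,\sigma_\lambda)\le g(\lambda)^{2+\eta}$ for a constant $\eta>0$, then EFI pairs exist.*

## 3 Proof of Theorem 1

We first show that the ideal observables (4) lose nothing, and then implement them.

**Lemma 3.** *For every $Y>0$, we have $\prod_{i=1}^nV_{\rho_i,\sigma_i}(G_i)\le V_{\bar\rho,\bar\sigma}(Y)$.*

*Proof.* Let $\Phi_i=\operatorname{tr}(\alpha_iY_i^{-1})$. Then $\Phi_n/\Phi_0=V_{\bar\rho,\bar\sigma}(Y)$, so it suffices to prove
$$V_{\rho_i,\sigma_i}(G_i)\le\Phi_i/\Phi_{i-1}.$$

Let $|a\rangle$ purify $\alpha_{i-1}$, and put $|b\rangle=Y_{i-1}^{-1}|a\rangle$. Then $\langle a|b\rangle=\Phi_{i-1}$, and $|b\rangle$ is proportional to a purification of $\beta_{i-1}$. Hence the operator $G=\langle b|Y_i|b\rangle$ on register $i$ is a positive multiple of $G_i$, and has the same value of $V$. Since $\langle Y_i\rangle_{\sigma_i}=Y_{i-1}$,
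$$\operatorname{tr}(\sigma_iG)=\langle b|Y_{i-1}|b\rangle=\Phi_{i-1}.\tag{5}$$

Take a unit vector $x$ of register $i$, and put $y=G^{-1}x$. By the Cauchy–Schwarz inequality,
$$|\langle a\otimes x\,|\,b\otimes y\rangle|^2\le\langle a\otimes x|Y_i^{-1}|a\otimes x\rangle\;\langle b\otimes y|Y_i|b\otimes y\rangle .$$
The left side equals $\Phi_{i-1}^2\langle x|G^{-1}|x\rangle^2$. The last factor equals $\langle y|G|y\rangle=\langle x|G^{-1}|x\rangle$. Therefore
$$\Phi_{i-1}^2\langle x|G^{-1}|x\rangle\le\langle a\otimes x|Y_i^{-1}|a\otimes x\rangle .$$
Averaging over an eigendecomposition of $\rho_i$ gives $\operatorname{tr}(\rho_iG^{-1})\le\Phi_i/\Phi_{i-1}^2$. Multiplying by (5) proves the claim. ∎

We use two published facts about a circuit with acceptance operator $E=\sum_\lambda\lambda\Pi_\lambda$.

**Fact A** (Marriott and Watrous [17]). With $O(T)$ calls, one can perform a measurement whose outcome on any state $\omega$ has distribution $\sum_\lambda\operatorname{tr}(\omega\Pi_\lambda)\,\mathrm{Bin}(T,\lambda)$.

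**Fact B** (Gilyén, Su, Low and Wiebe [18]). Let $h$ be a real polynomial of degree at most $T$ with $|h|\le1/2$ on $[0,1]$. With $O(T)$ calls, one can perform a heralded operation whose Kraus operator on success is $h(E)$. Its circuit is efficiently computable to any desired precision.

Fact B is the polynomial eigenvalue transformation applied to $2E-I$. This operator is a block of $U^\dagger(2\Pi_{\rm acc}-I)U$, where $U$ is the circuit's unitary.

These facts do not apply directly to $Y_i$ or $G_i$, which involve averages over mixed reference states. We handle this by spreading each call over many reference copies, in the spirit of sample-based Hamiltonian simulation [19].

In Lemmas 4–6, $E$ is the acceptance operator of a circuit on $L\otimes R$, the state $\tau$ is a reference state on $R$, and $G=\langle E\rangle_\tau$. Let
$$\bar E=\frac1K\sum_{j=1}^KE_{LR_j}.$$
This is the acceptance operator of the circuit that picks one of $K$ reference registers at random and makes one call. For the analysis only, let $J$ be the isometry that appends $K$ copies of a purification of $\tau$ to $L$.

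**Lemma 4.** *If $h$ is a real polynomial of degree at most $T$ with $|h|\le1$ on $[0,1]$, then*
$$\|h(\bar E)J-Jh(G)\|\le4T^3/\sqrt K .$$

*Proof.* Since $\langle E-G\rangle_\tau=0$, the cross terms in $J^\dagger(\bar E-G)^2J$ vanish. Thus
$$J^\dagger(\bar E-G)^2J=\tfrac1K\langle(E-G)^2\rangle_\tau\le\tfrac1KI .$$
Put $X=2\bar E-I$, $X'=2G-I$ and $\Delta=XJ-JX'$. Then $\|\Delta\|\le2/\sqrt K$.

Let $C_m$ and $U_m$ be the Chebyshev polynomials of the first and second kind. The operators $e_m=C_m(X)J-JC_m(X')$ satisfy $e_0=0$, $e_1=\Delta$ and
$$e_{m+1}=2Xe_m-e_{m-1}+2\Delta C_m(X').$$
Solving this recurrence gives
$$e_m=U_{m-1}(X)\Delta+2\sum_{j=1}^{m-1}U_{m-1-j}(X)\,\Delta\,C_j(X').$$
On $[-1,1]$ we have $|U_l|\le l+1$ and $|C_j|\le1$, so $\|e_m\|\le m^2\|\Delta\|$. The Chebyshev coefficients of $h((1+x)/2)$ are at most $2$ in absolute value. Summing over $m\le T$ proves the lemma. ∎

The next lemma measures $G$. The shift $c$ in its statement is needed only for Theorem 3.

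**Lemma 5.** *For $\kappa,\eta\in(0,1)$, there is a measurement $M$ on $L$ of cost $\mathrm{poly}(1/(\kappa\eta))$ with the following property. For all states $\rho,\sigma$ and every real $c$ such that $W=G+cI\ge\kappa I$,*
$$F(M\rho,M\sigma)^2\le(1+\eta)V_{\rho,\sigma}(W).$$

*Proof.* Append $\tau^{\otimes K}$, apply Fact A to $\bar E$, and output the count divided by $T$.

Let $h$ be $1$-Lipschitz on $[0,1]$. After subtracting a constant, we may assume $|h|\le1$. The expectation of $h$ on input $\omega$ is $\operatorname{tr}(\omega J^\dagger h_T(\bar E)J)$, where $h_T$ is the Bernstein polynomial of $h$ of degree $T$. We have $|h_T|\le1$ and $|h_T-h|\le1/(2\sqrt T)$. By Lemma 4,
$$\big|\mathbb E_{M\omega}[h]-\operatorname{tr}(\omega h(G))\big|\le\gamma:=\frac1{2\sqrt T}+\frac{4T^3}{\sqrt K}.$$
Choose $T$ and then $K$ so that $\gamma\le\eta\kappa^2/6$.

Let $\mu\ge\kappa$ be the least eigenvalue of $W$, so that $\mu I\le W\le(\mu+1)I$. Put $z(x)=\max\{x+c,\mu\}$. Then $z(G)=W$, the function $z$ is $1$-Lipschitz, and $1/z$ is $\mu^{-2}$-Lipschitz. Hence
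$$\mathbb E_{M\sigma}[z]\le(1+\gamma/\kappa)\operatorname{tr}(\sigma W),\qquad\mathbb E_{M\rho}[1/z]\le(1+2\gamma/\kappa^2)\operatorname{tr}(\rho W^{-1}).$$
The lemma follows from (2). ∎

**Lemma 6.** *Suppose that $G\ge\kappa I$, and let $\eta\in(0,1)$. From copies of $\tau$ and of a state $\alpha$ on $L$, one can prepare a state within $\eta$ of $G^{-1}\alpha G^{-1}/\operatorname{tr}(\alpha G^{-2})$ in trace norm, at cost $\mathrm{poly}(1/(\kappa\eta))$.*

*Proof.* On the input $\alpha\otimes\tau^{\otimes K}$, apply Fact B to $\bar E$ with
$$h(x)=\frac1{2T}\sum_{j=0}^{T-1}(1-x)^j=\frac{1-(1-x)^T}{2Tx}.$$
Let $|a\rangle$ purify $\alpha$, and put $|v\rangle=G^{-1}|a\rangle/(2T)$. Then $\|v\|\ge1/(2T)$, and $Jv$ is proportional to a purification of the target state. By Lemma 4,
$$\|h(\bar E)Ja-Jv\|\le\big(e^{-\kappa T}+8T^4/\sqrt K\big)\|v\|.$$
Choose $T$ and then $K$ so that the factor in parentheses is at most $\eta/8$.

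The operation then succeeds with probability at least $1/(8T^2)$. On success, the state of $L$ is within $\eta/2$ of the target. Try up to $\lceil8T^2\log(4/\eta)\rceil$ times with fresh copies, and output a fixed state if all attempts fail. This happens with probability at most $\eta/4$, which adds at most $\eta/2$ to the error. ∎

*Proof of Theorem 1.* Put $\eta=\epsilon/(10n)$. Apply Lemma 6 with $E=Y$, $\tau=\sigma_i\otimes\dots\otimes\sigma_n$ and $\alpha=\alpha_{i-1}$. This prepares a state $\tilde\beta_{i-1}$ within $\kappa\eta$ of $\beta_{i-1}$. Independent runs give independent copies of it. For $i=1$ there is nothing to prepare.

Let $M_i$ be the measurement of Lemma 5 with $E=Y$ and reference state $\tilde\beta_{i-1}\otimes\sigma_{i+1}\otimes\dots\otimes\sigma_n$. The two procedures are nested only once, so the cost is $\mathrm{poly}(nk/\epsilon)$.

The operator being measured is $\tilde G_i=\langle Y_i\rangle_{\tilde\beta_{i-1}}$. Both $\tilde G_i$ and $G_i$ are at least $\kappa I$, and $\|\tilde G_i-G_i\|\le\kappa\eta$. Hence $(1-\eta)G_i\le\tilde G_i\le(1+\eta)G_i$. Since inversion reverses the operator order,
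$$F(M_i\rho_i,M_i\sigma_i)^2\le\frac{(1+\eta)^2}{1-\eta}V_{\rho_i,\sigma_i}(G_i)\le e^{4\eta}V_{\rho_i,\sigma_i}(G_i).$$
Lemma 3 and (3) now give
$$\prod_iF(M_i\rho_i,M_i\sigma_i)\le e^{\epsilon/5}\big(F(D\bar\rho,D\bar\sigma)+\epsilon/2\big)\le F(D\bar\rho,D\bar\sigma)+\epsilon .\qquad∎$$

## 4 Proofs of other results

### 4.1 Proof of Theorem 2

**Training.** If the two error probabilities of $D$ are $e_0,e_1\le\delta$, then
$$F(D\rho^{\otimes n},D\sigma^{\otimes n})=\sin(\arcsin\sqrt{e_0}+\arcsin\sqrt{e_1})\le2\sqrt{\delta(1-\delta)}.$$
Estimate the two outcome distributions of $D$, and apply Theorem 1 with $\epsilon/2$. Some $i$ then satisfies $F(M_i\rho,M_i\sigma)^n\le\cos^n\theta-\epsilon/2$. Since $\cos^n$ is $n$-Lipschitz, this gives $A(M_i\rho,M_i\sigma)\ge\theta+4\zeta$, where $\zeta=\epsilon/(8n)$.

Estimate every $M_i\rho$ and $M_i\sigma$ to within angle $\zeta$. These distributions have $\mathrm{poly}(n/\epsilon)$ outcomes, so all estimates succeed with probability $1-\nu$ at the stated cost. Select the measurement $M$ whose estimates $P,Q$ have the largest angle $\psi$. Then $\psi\ge\theta+2\zeta$.

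**The score.** We use Birgé's construction [5]. Put $r'=r+\zeta$ and $\phi=\psi-2r'$, so that $\phi\ge\theta-2r>0$. Define
$$u=\frac{\sin(\psi-r')\sqrt P+\sin r'\sqrt Q}{\sin\psi},\qquad v=\frac{\sin r'\sqrt P+\sin(\psi-r')\sqrt Q}{\sin\psi},\qquad f=\log\frac uv ,$$
with $f=0$ where $P=Q=0$. The score is bounded because $r'>0$.

The unit vectors $\sqrt P,u,v$ lie on a great circle at angles $0,r',r'+\phi$. Therefore
$$\sin(\phi+r')\,u=\sin\phi\,\sqrt P+\sin r'\,v.\tag{6}$$

**The error.** Under $\mathcal H_0$, the distribution $R=M\omega$ satisfies $A(R,P)\le r'$. By Cauchy–Schwarz,
$$\sum_{u>0}\frac{R\sqrt P}{u}\ge\frac{F(R,P)^2}{\sum u\sqrt P}\ge\cos r' .$$
Divide (6) by $u$ and average over $R$. Where $u=0$, use $\sin r'\le\sin(\phi+r')$ instead. We obtain
$$\sin r'\;\mathbb E_R[e^{-f}]\le\sin(\phi+r')-\sin\phi\cos r'=\sin r'\cos\phi .$$
By Markov's inequality, $\Pr[\sum_jf(X_j)\le0]\le\cos^N\phi\le\cos^N(\theta-2r)$. The case of $\mathcal H_1$ is symmetric. ∎

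### 4.2 Proofs of the corollaries

*Corollary 1.* We have $\cos^n\theta\le\min\{0.98,\,3\sqrt\delta\}\le\delta^{c_0}$ for an absolute constant $c_0>0$. The bound $3\sqrt\delta$ gives the first part. Since $\cos\theta\ge e^{-\theta^2}$ for $\theta\le1$, we get $\theta^2\ge\min\{1,c_0\log(1/\delta)/n\}$. The second part follows from $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. ∎

*Corollary 2.* For the first inequality, apply Theorem 1 to a nearly optimal $D$ and keep the best $M_i$. Any reference copies or advice used by $D$ form an extra register with the same state under both hypotheses. That register contributes a factor of one.

For the second inequality, take a measurement of size $s$ whose outcome distributions satisfy $F(P,Q)\le F_s+t$. Let $w$ be $\sqrt{P/Q}$ clipped to $[t,1/t]$. By (7) below, $\mathbb E_P[1/w]$ and $\mathbb E_Q[w]$ are at most $F_s+2t$.

Measure each copy and multiply the $n$ values of $w$. Clip the product to $[t,1/t]$ and round it to within a factor $1+t$, which leaves $\mathrm{poly}(1/t)$ outcomes. By (2), the resulting fidelity is at most $(1+t)((F_s+2t)^n+t)$. Take $t$ to be a small constant times $\epsilon/n$. ∎

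*Corollary 3.* Fix a constant $c\in(0,1)$ with $c^\eta<1/64$. Choose $n=\mathrm{poly}(\lambda)$ with $c/2\le g^n\le c$. The $n$-fold tensor powers have trace distance at least $1-F^n\ge a:=1-c^{2+\eta}$.

By Corollary 2, the outcomes of any polynomial-size test on these powers have fidelity at least $c/4$ for large $\lambda$. Its advantage is therefore at most $\sqrt{1-c^2/16}\le b:=1-c^2/32$. Since $a^2\ge1-2c^{2+\eta}>b$, the polarization theorem applies. ∎

### 4.3 Proof of Theorem 3

We start with a minimax argument, as in Nisan's proof of the hard-core lemma [20]. Let $\mathcal E$ be the closed convex hull of the acceptance operators of size-$s$ circuits with advice, together with their complements. Let $\tilde\sigma$ maximize $F(\rho,\tau)$ over states $\tau$ such that $\operatorname{tr}E(\tau-\sigma)\le\epsilon$ for all $E\in\mathcal E$. This gives the first property.

Put $g=F(\rho,\tilde\sigma)+\epsilon/2$. If $g\ge1$, any measurement works, so assume $g<1$. The set $\mathcal K=\{\tau:F(\rho,\tau)\ge g\}$ is compact and convex, and each of its members violates one of the constraints. By the minimax theorem, a single $E\in\mathcal E$ satisfies $\operatorname{tr}E(\tau-\sigma)>\epsilon$ on all of $\mathcal K$.

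Consider a universal circuit of size $\mathrm{poly}(s/\epsilon)$, whose advice holds a random circuit description and that circuit's advice. It realizes an acceptance operator $G$ with $\|G-E\|\le\epsilon/4$. With $\kappa=\epsilon/2$,
$$\operatorname{tr}G(\tau-\sigma)\ge\kappa\qquad\text{for all }\tau\in\mathcal K .$$

For $\mu\ge\kappa$, let $W_\mu$ be the shift of $G$ by a multiple of $I$ that has least eigenvalue $\mu$. Define
$$\tau_\mu=\frac{W_\mu^{-1}\rho W_\mu^{-1}}{\operatorname{tr}(\rho W_\mu^{-2})},\qquad\varphi(\mu)=\frac{\operatorname{tr}(\rho W_\mu^{-1})}{\sqrt{\operatorname{tr}(\rho W_\mu^{-2})}}.$$
Direct calculation gives $F(\rho,\tau_\mu)=\varphi(\mu)$ and $\operatorname{tr}(\tau_\mu W_\mu)=\varphi(\mu)^2/\operatorname{tr}(\rho W_\mu^{-1})$.

The function $\varphi$ is continuous and tends to one as $\mu\to\infty$. Take the least $\mu\ge\kappa$ with $\varphi(\mu)\ge g$, and put $p=g^2/\varphi(\mu)^2$. Then either $p=1$ or $\mu=\kappa$.

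Let $|e\rangle$ be a lowest eigenvector of $G$, and put $\tau=p\tau_\mu+(1-p)|e\rangle\langle e|$. Since $F(\rho,\tau)\ge\sqrt p\,\varphi(\mu)=g$, this state lies in $\mathcal K$. Hence
$$\operatorname{tr}(\sigma W_\mu)\le\operatorname{tr}(\tau W_\mu)-\kappa\le\frac{g^2}{\operatorname{tr}(\rho W_\mu^{-1})}.$$
Thus $V_{\rho,\sigma}(W_\mu)\le g^2$. Apply Lemma 5 with $\eta=\epsilon$, taking the advice as the reference state. The resulting measurement has fidelity at most $g+\epsilon/2$. ∎

### 4.4 Proof of Lemma 1

Let $\sigma=I/2^q$, and let $\rho$ be a Haar-random pure state. Two swap tests distinguish them with error at most $1/3$.

Put $S=2^{q/4}$ and $t=2^{-q/3}$. For a fixed acceptance operator $E$, Lévy's lemma gives
$$\Pr\big[|\operatorname{tr}E(\rho-\sigma)|>t\big]\le2e^{-\Omega(2^qt^2)}.$$
The acceptance operators of circuits with $O(qS)$ gates have a $t$-net of size $e^{O(q^2S)}$. By a union bound, there is a $\rho$ on which every such single-copy circuit has advantage at most $3t$.

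A test as in the lemma touches $O(S)$ copies. Consider the hybrids in which the first $j$ copies are $\rho$ and the rest are $\sigma$. To compare adjacent hybrids, fix the classical memory before the copy where they differ, and prepare the later copies of $\sigma$ inside the circuit. This gives a single-copy circuit with $O(qS)$ gates. The total advantage is therefore $O(St)=o(1)$. ∎

## 5 Relationship between distances

### 5.1 Relationship between fidelity and clipped scores

Let $w$ be $\sqrt{P/Q}$ clipped to $[t,1/t]$. Checking the three possible cases gives $P/w\le\sqrt{PQ}+tP$ and $Qw\le\sqrt{PQ}+tQ$ pointwise. Hence
$$\max\{\mathbb E_P[1/w],\ \mathbb E_Q[w]\}\le F(P,Q)+t.\tag{7}$$

To prove (3), apply (7) to $\hat P,\hat Q$. Replacing them by $D\bar\rho,D\bar\sigma$ changes each expectation by at most $t$. It changes the fidelity by at most $2t$, because $\|\sqrt P-\sqrt{P'}\|_2^2\le\|P-P'\|_1$. Finally, the operator Jensen inequality gives
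$$\Big(\sum_yw(y)D_y\Big)^{-1}\le\sum_yw(y)^{-1}D_y .$$
Thus $V_{\bar\rho,\bar\sigma}(Y)\le(F(D\bar\rho,D\bar\sigma)+4t)^2$, which is (3).

### 5.2 Relationship between fidelity and the Chernoff exponent

We prove Lemma 2. Let $\rho=\mathrm{diag}(1-p,p)$ with $0<p<1/2$, and let $\sigma$ be its conjugate by a real rotation through a small angle $x$. Then
$$\operatorname{tr}\sqrt\rho\sqrt\sigma=1-(\sqrt{1-p}-\sqrt p)^2\sin^2x,\qquad F(\rho,\sigma)^2=1-(1-2p)^2\sin^2x .$$
The best joint test has error at most $(\operatorname{tr}\sqrt\rho\sqrt\sigma)^n$ [14].

For any single-copy measurement with outcome distributions $P,Q$, we have $|\log(P/Q)|\le\gamma$, where $\gamma\to0$ as $x\to0$ for fixed $p$. The distribution $R\propto\sqrt{PQ}$ has relative entropy $(1+O(\gamma))\log(1/F(P,Q))$ with respect to each of $P$ and $Q$. A change of measure from $R^{\otimes N}$ shows that the error with $N$ copies is at least
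$$F(\rho,\sigma)^{(1+O(\gamma))N}e^{-O(\sqrt N)},$$
uniformly over the measurement.

As $x\to0$, the ratio of the two exponents tends to $2/(\sqrt{1-p}+\sqrt p)^2$. This tends to $2$ as $p\to0$. ∎

## 6 Conclusion

Fidelity is multiplicative under efficient measurements, through a uniform reduction. Consequently, given reference copies, joint measurements save asymptotically at most a factor of two in efficient simple hypothesis testing, and robustness costs only a further constant factor once $n\ge\log(1/\delta)$.

The overhead is polynomial in $1/\delta$, so the conversion is efficient for inverse-polynomial error. We have not optimized the polynomial. It remains open to determine the optimal overhead, and to find a single-copy formula for the exact error exponent of efficient joint tests.
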